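# A Short Proof of Local Convergence for a One-Parameter Family of Chebyshev–Halley-Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract-** We give a short, self-contained proof of the local convergence theorem of Argyros and George for a one-parameter family of Chebyshev–Halley-type methods in Banach spaces. The hypotheses are theirs: an invertible derivative at the solution, ω-continuity conditions on the first derivative, and norm bounds on the first two derivatives. The proof uses one mean value inequality and the geometric series. Its radius of convergence and error bound are at least as good as the original ones for every real value of the parameter.

**Keywords:** *Chebyshev–Halley methods, Banach space, local convergence, geometric series.*

**MSC:** *65J15, 49M15.*

## I. Introduction

Consider the equation

$$F(x)=0, \tag{1.1}$$

where $F:\Omega\to\mathcal B_2$ is defined on an open convex set $\Omega\subseteq\mathcal B_1$, and $\mathcal B_1,\mathcal B_2$ are Banach spaces. A local convergence theorem gives a ball around a solution $x^*$ from which an iteration is certain to converge. For methods that use $F''$, it is useful to have a ball that does not depend on the smoothness of $F''$. For instance, the real functions

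$$F_N(x)=x+\frac{1-\cos Nx}{N^2},\qquad N>0, \tag{1.2}$$

all satisfy $|F_N''|\le1$, although the Lipschitz constant of $F_N''$ is $N$.

For $\alpha\in\mathbb R$ and $x_0\in\Omega$, we consider the method

$$
\begin{aligned}
x_{n+1}&=x_n-\left[I+\tfrac12L_nG_n\right]F'(x_n)^{-1}F(x_n),\\
G_n&=I+\tfrac{\alpha}{2}L_n\left(I-\tfrac12L_n\right)^{-1},\\
L_n&=F'(x_n)^{-1}F''(x_n)F'(x_n)^{-1}F(x_n).
\end{aligned}\tag{1.3}
$$

Here $F''(x)d$ denotes the linear operator $h\mapsto F''(x)(d,h)$. The values $\alpha=0$ and $\alpha=1$ give the methods of Chebyshev and Halley.

Ezquerro and Hernández [5] proved a semilocal theorem for this family. The local theorem is due to Argyros and George [1, Theorem 2.1], who treat related methods in [2, 3]. Theirs is the only proof of that theorem known to us. It factors and estimates $G_n$, uses three separate integral representations, and inverts an averaged derivative to obtain uniqueness. We use a single integral inequality, make no estimate of $G_n$, and invert only the two operators that the method itself inverts. The error bound also improves: a coefficient $1+|\alpha-1|$ becomes $|\alpha|$.

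The individual tools are not new. As in [1], we separate the Newton step from its correction. The normalization $F'(x^*)=I$ is the affine invariance of Deuflhard and Heindl [4]. Proving uniqueness by a direct estimate and working with the iteration map on an invariant ball are familiar from Newton's method; see Wang [10] and Ferreira [6]. Hernández and Romero [8, 9] studied third order methods written as power series in $L_n$, including their local convergence. Our contribution is to show that these tools give the whole theorem of [1] in a few lines.

Section II contains the theorem, its proof and a comparison with [1]. Section III gives two examples.

## II. Local Convergence

We first fix the scalar functions and radii. By the *first root* of an equation on an interval $[0,c)$ we mean its smallest solution there, or $c\le+\infty$ if there is none.

Let $w_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $w_0(0)=0$, and let $\rho_0$ be the first root of $w_0(t)=1$. Let $w,v,z:[0,\rho_0)\to[0,\infty)$ be continuous and nondecreasing with $w(0)=0$. On $[0,\rho_0)$ put

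$$
a(t)=\frac{\int_0^1w((1-\theta)t)\,d\theta}{1-w_0(t)},\qquad
b(t)=\frac{\int_0^1v(\theta t)\,d\theta}{1-w_0(t)},\qquad
q(t)=\frac{z(t)\,b(t)\,t}{2(1-w_0(t))}.
$$

Let $r_q$ be the first root of $q(t)=1$. On $[0,r_q)$ put

$$
g=a+b\left(q+\frac{|\alpha|\,q^2}{1-q}\right),\qquad
f=a+b\left(q+\frac{(1+|\alpha-1|)\,q^2}{1-q}\right), \tag{2.1}
$$

and let $R$ and $r$ be the first roots of $g(t)=1$ and $f(t)=1$, respectively. The bracket in $f$ equals $q(1+|\alpha-1|q)/(1-q)$, so $q$, $f$ and $r$ are exactly those of [1].

The functions $q,g,f$ are continuous and nondecreasing, and they vanish at $0$. Since $|\alpha|\le1+|\alpha-1|$,

$$g\le f\qquad\text{and}\qquad 0<r\le R\le r_q\le\rho_0. \tag{2.2}$$

We write $B(u,\rho)$ and $\bar B(u,\rho)$ for the open and closed balls in $\mathcal B_1$.

**Theorem 2.1** *Let $F:\Omega\to\mathcal B_2$ be continuously Fréchet differentiable on the open convex set $\Omega$. Let $x^*\in\Omega$ be a zero of $F$ at which $F'(x^*)$ has a bounded inverse, and assume that*

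$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le w_0(\|x-x^*\|)\qquad(x\in\Omega). \tag{2.3}$$

*Assume also that $F''$ exists on $\Omega_0=\Omega\cap B(x^*,\rho_0)$ and that, for $x,y\in\Omega_0$,*

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le w(\|x-y\|), \tag{2.4}$$

$$\|F'(x^*)^{-1}F'(x)\|\le v(\|x-x^*\|), \tag{2.5}$$

$$\|F'(x^*)^{-1}F''(x)\|\le z(\|x-x^*\|). \tag{2.6}$$

*Let $0<\rho\le R$ satisfy $B(x^*,\rho)\subseteq\Omega$. Then, for every $x_0\in B(x^*,\rho)$, the sequence (1.3) is well defined, stays in $B(x^*,\rho)$, converges to $x^*$, and satisfies*

$$\|x_{n+1}-x^*\|\le g(\|x_n-x^*\|)\,\|x_n-x^*\|. \tag{2.7}$$

*In particular, if $\bar B(x^*,r)\subseteq\Omega$, one may take $\rho=r$, and then*

$$\|x_{n+1}-x^*\|\le f(\|x_n-x^*\|)\,\|x_n-x^*\|\le\|x_n-x^*\|<r. \tag{2.8}$$

*Finally, if $r^*>0$ and $\int_0^1w_0(\theta r^*)\,d\theta<1$, then $F$ has no zero other than $x^*$ in $\Omega\cap\bar B(x^*,r^*)$.*

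**Proof.** Replacing $F$ by $x\mapsto F'(x^*)^{-1}F(x^*+x)$ only translates the iterates, because the constant factor cancels in $F'(x)^{-1}F(x)$ and in $F'(x)^{-1}F''(x)$. So assume that $x^*=0$ and $F'(0)=I$. For $x\in\Omega$ and any bounded linear operator $T$, integrating the derivative of $\theta\mapsto F(\theta x)-\theta Tx$ gives

$$\|F(x)-Tx\|\le\|x\|\int_0^1\|F'(\theta x)-T\|\,d\theta. \tag{2.9}$$

Let $t=\|x\|<\rho$, so that the segment $[0,x]$ lies in $\Omega_0$. By (2.3), the inverse $\Gamma=F'(x)^{-1}=\sum_{j\ge0}(I-F'(x))^j$ exists and has norm at most $1/(1-w_0(t))$. Put $d=\Gamma F(x)$. Applying (2.9) with $T=0$ and with $T=F'(x)$, we get from (2.5) and (2.4), respectively,

$$\|d\|\le b(t)\,t,\qquad \|x-d\|=\|\Gamma(F(x)-F'(x)x)\|\le a(t)\,t .$$

By (2.6), the operator $K=\frac12\Gamma F''(x)d$ has norm at most $q(t)<1$. Hence $(I-K)^{-1}=\sum_{j\ge0}K^j$ exists, and one step of (1.3) takes $x$ to

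$$x^+=(x-d)-Kd-\alpha\sum_{j\ge2}K^jd. \tag{2.10}$$

Taking norms term by term,

$$\|x^+\|\le a(t)\,t+\Big(q(t)+|\alpha|\sum_{j\ge2}q(t)^j\Big)b(t)\,t=g(t)\,t .$$

Since $g$ is nondecreasing, $\|x^+\|\le c\|x\|$ throughout $\bar B(0,\|x_0\|)$, where $c=g(\|x_0\|)<1$. So all iterates exist, stay in this ball, satisfy (2.7), and obey $\|x_n\|\le c^n\|x_0\|\to0$. Estimate (2.8) follows because $g\le f<1$ on $[0,r)$.

For uniqueness, take $T=I$ in (2.9). If $x\in\Omega$ and $0<\|x\|\le r^*$, then (2.3) gives $\|F(x)-x\|\le\|x\|\int_0^1w_0(\theta r^*)\,d\theta<\|x\|$, so $F(x)\ne0$. ∎

**Remark 2.2**

1. The case $\rho=r$, $r^*\ge r$ contains every assertion of [1, Theorem 2.1]. No hypothesis has been added. The existence of $F''$ on $\Omega_0$ is implicit in condition (2.8) of [1], and we do not assume that $F''$ is continuous.

2. The two proofs share the Newton splitting and the bound on $L_n$. They differ as follows, where the equation numbers in the middle column are those of [1].

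   | Step | Proof in [1] | Proof above |
   |---|---|---|
   | Integral estimates | Three derivations: (2.13)–(2.14), (2.19), (2.20) | One inequality, with $T=0,\ F'(x),\ I$ |
   | Correction to the Newton step | Bound an inverse (2.16), factor and bound $G_n$ (2.17), multiply the bounds (2.19) | Triangle inequality in the series (2.10) |
   | Uniqueness | Construct an averaged derivative and prove it invertible | $\lVert F(x)-x\rVert<\lVert x\rVert$ |
   | Operators inverted | Three | The two that occur in (1.3) |

   The two remaining inversions are part of the assertion that (1.3) is well defined. Each of (2.4), (2.5) and (2.6) is used once.

3. The factorization of $G_n$ in [1] is also the step that loses accuracy. By (2.1),

   $$f-g=\big(1+|\alpha-1|-|\alpha|\big)\frac{b\,q^2}{1-q}.$$

   Thus $g=f$ for $\alpha\ge1$, while for $\alpha<1$ we have $g(t)<f(t)$ whenever $q(t)>0$. If $\alpha<1$, $r<r_q$ and $q(r)>0$, then $g(r)<f(r)=1$, and so $R>r$.

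## III. Numerical Examples

The first example compares the two radii, and the second tests the accuracy of (2.7). Neither is needed for the proof.

**Example 3.1** Following [1, Example 3.2], let $\mathcal B_1=\mathcal B_2=C[0,1]$ with the maximum norm, $\Omega=B(0,1)$, $x^*=0$, and

$$F(\varphi)(s)=\varphi(s)-5\int_0^1s\theta\,\varphi(\theta)^3\,d\theta .$$

Conditions (2.3)–(2.6) hold with the functions chosen there: $w_0(t)=7.5t$, $w(t)=15t$, $v(t)=2$ and $z(t)=30$. With $\tau=7.5t$,

$$a=\frac{\tau}{1-\tau},\qquad b=\frac{2}{1-\tau},\qquad q=\frac{4\tau}{(1-\tau)^2}.$$

For Chebyshev's method, $\alpha=0$, the equations $f=1$ and $g=1$ become

$$\frac{2q(1+q)}{1-q}=1-2\tau\qquad\text{and}\qquad 2q=1-2\tau .$$

Their solutions satisfy

$$0.0076<r<0.0077,\qquad 0.0115<R<0.0116 .$$

The guaranteed radius therefore grows by about one half. We have computed $r$ from its definition, and the result differs from the value printed in [1].

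**Example 3.2** We return to (1.2), with $\Omega=\mathbb R$, $x^*=0$ and $\alpha\ge0$. Since

$$|F_N'(x)-F_N'(y)|\le\min\{|x-y|,\,2/N\}\le\sqrt{2|x-y|/N},$$

we may take $w_0(s)=w(s)=\sqrt{2s/N}$, $v=1+1/N$ and $z=1$. Fix $t\in(0,2)$ so small that, with $p=t/2$,

$$\lambda=p+\frac{\alpha p^2}{1-p}<1 .$$

Let $N=2\pi k/t$ for a positive integer $k$, and start at $x_0=t$. Then $F_N(t)=t$ and $F_N'(t)=F_N''(t)=1$. Hence $d=t$ and $K=p$ in (2.10), and $|x_1|=\lambda t$.

As $k\to\infty$ we have $a(t)\to0$, $b(t)\to1$ and $q(t)\to p$, so $g(t)\to\lambda$. Thus $t<R$ for large $k$, and the ratio of the two sides of (2.7) at $n=0$ tends to $1$. In particular, when $\alpha\ge0$, the coefficient $|\alpha|$ in $g$ cannot be replaced by a smaller constant under the hypotheses of Theorem 2.1.
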